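# Predicting with the Ordinal VC-Dimension: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin, Sharma and Stephan proved that when the data of a logical learning paradigm are closed under boolean operators, its ordinal VC-dimension and its predictive complexity are either both undefined or equal. We give a short, self-contained proof. It rests on one lemma: every datum divides a class of structures into two parts, at least one of which has smaller VC-dimension than the class. Siding with the part of larger VC-dimension is then an optimal way to predict.

**Keywords:** Inductive inference, ordinal VC-dimension, predictive complexity, mistake bounds.

## 1 Introduction

VC-dimension measures how freely a class of hypotheses can label data that are fixed in advance [4]. Mistake bounds measure how hard the labels are to predict when the data arrive one at a time [2]. The first quantity is a lower bound on the second, and the gap can be large. Martin, Sharma and Stephan considered ordinal versions of both, and showed that the gap vanishes when the data are sentences closed under boolean operators [3, Proposition 11]. Their proof, the only one we know of, compares four transfinite hierarchies: two on classes of structures and two on sets of data. These are tied to the quantities of interest by a notion of *shatterer* and by two auxiliary results, Property 8 and Lemma 10 of [3], whose verification is left to the reader. We prove the same theorem directly from the definitions, without those hierarchies or auxiliary results. The point is that the VC-dimension of the class of structures not yet refuted can itself serve as the mistake counter.

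Several ingredients are borrowed. Predicting so that every mistake lowers a dimension is the principle of Littlestone's Standard Optimal Algorithm [2], which was extended to ordinals in [1, Section 3]. Both works use a dimension defined from mistake trees. Contradicting a predictor along a shattered set is also an argument from [2]. The idea of combining formulas by cases comes from [3], where it is applied to all $2^n$ cells of a shattered set of size $n$. Here two cases suffice, and they stay fixed throughout the argument. The rank comparison that accompanies this step is the folklore one, which shows that the levelwise product of two well-founded trees has the smaller of their two ranks. Our contribution is the route through Lemma 5, a statement about VC-dimension alone.

Section 2 fixes the notation and Section 3 presents the two measures. Section 4 contains the proof, and Section 5 comments on what it uses.

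## 2 Background

We write $X^\star$ for the set of finite sequences over a set $X$, $()$ for the empty sequence, $\star$ for concatenation, and $\mathrm{rng}(s)$ for the set of terms of a sequence $s$. The symbol $\subset$ means "proper subset" or "proper initial segment".

Let $R$ be a binary relation on $X$, with $R(y,x)$ read as "$y$ is below $x$". It is *well-founded* if it has no infinite descending chain. Its *rank function* and its *length* are then
$$\rho_R(x)=\sup\{\rho_R(y)+1 : R(y,x)\},\qquad |R|=\sup\{\rho_R(x)+1 : x\in X\}.$$
Ranks are bounded in the usual way.

**Property 1.** *If $g$ maps $X$ to the ordinals and $g(y)<g(x)$ whenever $R(y,x)$, then $R$ is well-founded and $\rho_R\le g$.*

*Proof.* An infinite descending chain would give an infinite decreasing sequence of ordinals. By induction on $R$, we get $\rho_R(x)\le\sup\{g(y)+1:R(y,x)\}\le g(x)$. ∎

A *logical paradigm* $\mathcal P=(\mathcal V,\mathcal D,\mathcal W)$ consists of a countable vocabulary $\mathcal V$, a nonempty set $\mathcal D$ of first-order sentences over $\mathcal V$ (the data), and a nonempty set $\mathcal W$ of structures over $\mathcal V$. One such paradigm is fixed from now on. Truth values are written $0$ and $1$.

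## 3 The two notions of complexity

Both notions come from [3]. We state the first for all subsets of $\mathcal W$.

**Definition 2.** A nonempty $U\subseteq\mathcal W$ *shatters* a finite $E\subseteq\mathcal D$ if every assignment of truth values to $E$ is realized by a member of $U$. If the restriction of $\supset$ to the nonempty sets shattered by $U$ is well-founded, then $\mathrm{vc}(U)$ is its length. Otherwise $\mathrm{vc}(U)$ is undefined. The *VC-dimension of $\mathcal P$* is $\mathrm{vc}(\mathcal W)$.

We put $\mathrm{vc}(\emptyset)=-1$, below every ordinal. Whatever a subset of $U$ shatters, $U$ shatters too. So by Property 1, vc is *monotone*: if $\mathrm{vc}(U)$ is defined and $U'\subseteq U$, then $\mathrm{vc}(U')$ is defined and at most $\mathrm{vc}(U)$.

It is convenient to list shattered sets. Say that $U$ *shatters* a sequence $s\in\mathcal D^\star$ of length $n$ if $s$ takes all $2^n$ lists of truth values on $U$. Equivalently, $s$ has no repetition and $U$ shatters $\mathrm{rng}(s)$. Let $S_U$ be the relation on these sequences that puts $s\star\psi$ below $s$. When $S_U$ is well-founded we call its rank function $r_U$, so that
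$$r_U(s)=\sup\{r_U(s\star\psi)+1 : \psi\in\mathcal D,\ U\text{ shatters }s\star\psi\}.\tag{1}$$

**Property 3.** *For nonempty $U\subseteq\mathcal W$, $\mathrm{vc}(U)$ is defined iff $S_U$ is well-founded, and then $\mathrm{vc}(U)=r_U(())$.*

*Proof.* Admit the empty set as a top element of the relation in Definition 2. This does not affect well-foundedness, and the rank of the empty set is $\mathrm{vc}(U)$. Subsets of shattered sets are shattered, so every proper inclusion between shattered sets breaks into steps that add one formula. Keeping only these steps therefore changes neither well-foundedness nor ranks. The steps down from $\mathrm{rng}(s)$ correspond exactly to the $S_U$-steps down from $s$. Hence one relation has an infinite descending chain iff the other does. If neither does, then by induction $r_U(s)$ is the rank of $\mathrm{rng}(s)$. ∎

We turn to prediction. A *history* is a member $\sigma$ of $(\mathcal D\times\{0,1\})^\star$. Let $\mathcal W_\sigma$ be the set of members of $\mathcal W$ that give $\varphi$ the value $\epsilon$ for every term $(\varphi,\epsilon)$ of $\sigma$. We call $\sigma$ *consistent* if $\mathcal W_\sigma\neq\emptyset$.

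**Definition 4.** A *predictor* $f$ assigns a truth value $f(\sigma,\varphi)$ to every history $\sigma$ and every $\varphi\in\mathcal D$.

- A *misprediction* of $f$ on $\sigma$ is an initial segment $\tau\star(\varphi,\epsilon)$ of $\sigma$ with $f(\tau,\varphi)\ne\epsilon$.
- The predictor $f$ is *successful* if it makes finitely many mispredictions along each infinite sequence whose finite initial segments are all consistent histories.
- The relation $R_f$ is defined on the consistent histories on which $f$ mispredicts at least once. We have $R_f(\sigma,\tau)$ iff $\tau\subset\sigma$ and $f$ mispredicts more often on $\sigma$ than on $\tau$.

The *predictive complexity of $\mathcal P$* is the minimum of $|R_f|$ over the successful predictors $f$ with $R_f$ well-founded. It is undefined if there are none.

If $R_f$ is well-founded then $f$ is automatically successful, because infinitely many mispredictions along one such sequence would form a descending chain.

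In [3] predictors are formally partial functions. They have to be understood as answering after every consistent history, since otherwise the nowhere defined predictor would give every paradigm complexity $0$. Values on inconsistent histories play no role, so taking predictors to be total loses nothing.

## 4 Equality of the two complexity measures

The closure assumption is used only in the following lemma.

**Lemma 5.** *Let $\mathcal D$ be closed under boolean operators. Let $U\subseteq\mathcal W$ be nonempty with $\mathrm{vc}(U)$ defined, and let $\varphi\in\mathcal D$. For $i\in\{0,1\}$, let $U_i$ be the set of members of $U$ that give $\varphi$ the value $i$. Then*
$$\min\{\mathrm{vc}(U_0),\mathrm{vc}(U_1)\}<\mathrm{vc}(U).$$

*Proof.* Suppose not. Then $U_0$ and $U_1$ are nonempty. For $\psi_0,\psi_1\in\mathcal D$, the formula
$$[\psi_0,\psi_1]=(\neg\varphi\wedge\psi_0)\vee(\varphi\wedge\psi_1)$$
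belongs to $\mathcal D$ and agrees with $\psi_i$ on $U_i$. For sequences $s_0,s_1$ of equal length, define $[s_0,s_1]$ term by term.

If $U_0$ shatters $s_0$ and $U_1$ shatters $s_1$, then $U$ shatters $\varphi\star[s_0,s_1]$. Indeed, the list of values $i\star\eta$ is realized by any member of $U_i$ that gives $s_i$ the values $\eta$. Call such a pair $(s_0,s_1)$ *good* if
$$r_{U_i}(s_i)>r_U(\varphi\star[s_0,s_1])\qquad\text{for } i=0,1.$$
The pair of empty sequences is good, because $\mathrm{vc}(U_i)\ge\mathrm{vc}(U)=r_U(())>r_U((\varphi))$.

Choose a good pair for which $\beta=r_U(\varphi\star[s_0,s_1])$ is least. Since $r_{U_i}(s_i)>\beta$, equation (1) provides $\psi_i$ such that $U_i$ shatters $s_i\star\psi_i$ and $r_{U_i}(s_i\star\psi_i)\ge\beta$. The sequence $\varphi\star[s_0\star\psi_0,s_1\star\psi_1]$ is shattered by $U$ and extends $\varphi\star[s_0,s_1]$ by one term, so its rank is less than $\beta$. Thus $(s_0\star\psi_0,s_1\star\psi_1)$ is good, contradicting the choice of $\beta$. ∎

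The theorem of Martin, Sharma and Stephan now takes two applications of Property 1.

**Proposition 6.** *If $\mathcal D$ is closed under boolean operators, then the VC-dimension and the predictive complexity of $\mathcal P$ are either both undefined, or both defined and equal.*

*Proof.* Assume first that $\mathrm{vc}(\mathcal W)$ is defined. Put $g(\sigma)=\mathrm{vc}(\mathcal W_\sigma)$, which is an ordinal when $\sigma$ is consistent. Let $f(\sigma,\varphi)$ be the value $\epsilon$ that maximizes $g(\sigma\star(\varphi,\epsilon))$, taking $0$ in case of a tie.

Along a consistent history, $g$ never increases, by monotonicity. It strictly decreases at each misprediction, by Lemma 5, since a misprediction leads to a part of minimum dimension. Hence $R_f(\sigma,\tau)$ implies $g(\sigma)<g(\tau)$. Moreover, $g(\sigma)<\mathrm{vc}(\mathcal W)$ for every consistent $\sigma$ with at least one misprediction. By Property 1, $R_f$ is well-founded and $|R_f|\le\mathrm{vc}(\mathcal W)$. So the predictive complexity is defined and at most $\mathrm{vc}(\mathcal W)$.

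Conversely, let $f$ be any predictor with $R_f$ well-founded. Turn each sequence $s$ shattered by $\mathcal W$ into a history $\widehat s$ by always contradicting $f$:
$$\widehat{()}=(),\qquad \widehat{s\star\psi}=\widehat s\star\bigl(\psi,\,1-f(\widehat s,\psi)\bigr).$$
The history $\widehat s$ is consistent because $s$ is shattered, and $f$ mispredicts at each of its terms. Put $h(())=|R_f|$, and $h(s)=\rho_{R_f}(\widehat s)$ for nonempty $s$. Then $h(s\star\psi)<h(s)$ whenever $\mathcal W$ shatters $s\star\psi$. By Properties 1 and 3, $\mathrm{vc}(\mathcal W)$ is defined and at most $h(())=|R_f|$. So if the predictive complexity is defined, the VC-dimension is defined and does not exceed it. ∎

A standard class of thresholds shows what the formula $[\psi_0,\psi_1]$ supplies.

**Example 7.** Let $\mathcal D$ consist of three atomic sentences $p_1,p_2,p_3$. Let $\mathcal W=\{\mathfrak M_0,\dots,\mathfrak M_3\}$, where $\mathfrak M_k\models p_n$ iff $n\le k$. No two data are shattered together, so $\mathrm{vc}(\mathcal W)=1$. The datum $\varphi=p_2$ divides $\mathcal W$ into $\{\mathfrak M_0,\mathfrak M_1\}$, which shatters $\{p_1\}$, and $\{\mathfrak M_2,\mathfrak M_3\}$, which shatters $\{p_3\}$. Thus neither part has smaller dimension, and every predictor can be forced to mispredict twice. Once $[p_1,p_3]$ is added to $\mathcal D$, the sequence $(p_2,[p_1,p_3])$ is shattered and the dimension becomes $2$.

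## 5 Conclusion

When the data are closed under boolean operators, the predictor that always sides with the larger VC-dimension attains the optimal ordinal mistake bound. The proof treats finite and transfinite dimensions alike, and assumes neither compactness nor countability of $\mathcal W$. Of the closure hypothesis it uses only that "if $\varphi$ then $\psi_1$ else $\psi_0$" is expressed by a datum whenever $\varphi$, $\psi_0$ and $\psi_1$ are data.

## References

1. Bousquet, O., Hanneke, S., Moran, S., van Handel, R., Yehudayoff, A.: *A Theory of Universal Learning.* In Proceedings of the 53rd Annual ACM Symposium on Theory of Computing, pp. 532–541 (2021). Section numbers refer to the full version, arXiv:2011.04483.
2. Littlestone, N.: *Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm.* Machine Learning **2(4)** pp. 285–318 (1988)
3. Martin, E., Sharma, A., Stephan, F.: *On Ordinal VC-Dimension and Some Notions of Complexity.* In Proceedings of the 14th International Conference on Algorithmic Learning Theory. Springer-Verlag, LNAI 2842 (2003). Numbering and comparisons refer to this version. The journal version, Theoretical Computer Science **364** (2006), was not consulted.
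4. Vapnik, V., Chervonenkis, A.: *On the Uniform Convergence of Relative Frequencies of Events to Their Probabilities.* Theory of Probability and Its Applications **16(2)** pp. 264–280 (1971)
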